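# Comparisons Suffice: Near-Optimal Direct Search for Nonsmooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct search tunes hyperparameters by comparing validation losses, but its cost guarantees assume a smooth loss. We remove this assumption and determine what removing it costs. For any Lipschitz loss on $\mathbb R^d$, our method finds a $(\delta,\epsilon)$-Goldstein stationary point with $\tilde O(d\delta^{-1}\epsilon^{-3})$ comparisons. Under known conditions on the evaluation cost, every trial also stays cheap. We then prove that in high dimension every randomized algorithm needs $\tilde\Omega(d\delta^{-1}\epsilon^{-3})$ evaluations, even if it sees exact function values. The previous lower bound was $\Omega(d\delta^{-1}\epsilon^{-1})$. Up to logarithms, this settles the high-dimensional complexity of derivative-free nonsmooth nonconvex optimization, both for values and for comparisons.

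## 1 Introduction

Each trial in hyperparameter optimization trains a model, and some trials cost far more than others. Wu, Wang and Huang (2021) control this expense with FLOW², a direct search that tries a random neighbor of its incumbent and moves only if the loss improves. On a smooth loss, its total cost is $O(d\epsilon^{-2})$ times the cost of a locally optimal configuration.

Validation losses are often nonsmooth, and one ridge can stall this search. The function $\max\{x_1/2+\|(x_2,\dots,x_d)\|,-1\}$ descends from the origin with slope $1/2$, yet a random step improves it with probability $e^{-\Omega(d)}$. Gaussian smoothing avoids the ridge, but it needs loss values, which a search based on comparisons does not have. We ask whether comparisons suffice for all Lipschitz losses, and what the least achievable cost is.

### 1.1 Problem formulation

Evaluating the loss $f:\mathbb R^d\to\mathbb R$ at $x$ costs $g(x)$. A *value algorithm* observes $f(x)$ exactly. A *comparison algorithm* learns only which of two evaluated points has the smaller loss. Both may be adaptive and randomized.

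**Condition 1.** The loss $f$ is $L$-Lipschitz, and the initial point satisfies $f(x_0)-\inf f\le\Delta$.

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ on the closed ball $\mathbb B(x,\delta)$. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$ (Goldstein 1977). This is the standard target for Lipschitz losses. We write
$$\kappa=L/\epsilon\ge2,\qquad N=\Delta/(\delta\epsilon)\ge1,$$
so that $d\kappa^2N=d\Delta L^2\delta^{-1}\epsilon^{-3}$.

### 1.2 Contribution

On the algorithmic side, we introduce median direct search (MEDS). It needs $\tilde O(d\kappa^2N)$ comparisons, with no logarithmic factor when $d\ge\kappa^2\log\kappa$ (Theorem 1). To our knowledge, no polynomial bound was known for noiseless comparisons under Condition 1. MEDS also has the cost control of FLOW² (Theorem 2).

On the complexity side, we prove that value algorithms need $\tilde\Omega(d\kappa^2N)$ evaluations once $d$ exceeds a polynomial in $\kappa$ and $N$ (Theorem 3). In this regime, exact values can improve on comparisons by at most logarithmic factors.

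### 1.3 Related work

For smooth losses, the complexity of direct search was studied by Vicente (2013), Gratton et al. (2015) and Bergou et al. (2020). Richtárik and Mahran (2026) obtain accelerated rates from comparisons in the smooth convex case. For nonsmooth losses, Audet and Dennis (2006) prove asymptotic convergence, and Garmanjani and Vicente (2013) assume that a smoothed loss can be evaluated. El Bakkali et al. (2026) use noisy comparisons with a known link function, from which loss differences can be estimated.

With gradients, Zhang et al. (2020) reach Goldstein stationarity in $\tilde O(\kappa^2N)$ steps. Cutkosky et al. (2023) choose the steps by online learning, and our inner loop follows their scheme. With function values, Kornowski and Shamir (2024) obtain $O(d\kappa^2N)$.

For exact values, the best lower bound we know is $\Omega(dN)$, due to Xia and Yuan (2026). Lower bounds for stochastic evaluations (Zhang et al. 2026b) do not apply to exact values. Kornowski (2026) proves lower bounds for gradient algorithms, which carry no factor $d$. The block layout of his construction suggested ours. Exact-value lower bounds for convex losses are due to Kerger (2026) and Zhang et al. (2026a). Like the latter, we measure information by the squared norm of a posterior mean. Hiding a chain by a random rotation is standard (Carmon et al. 2020).

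## 2 Method

We present MEDS, bound its convergence and cost, and then show that these bounds are nearly optimal.

### 2.1 MEDS

For a large universal constant $C$, set
$$K=\lceil60N\rceil,\quad T=\lceil C\kappa^2\rceil,\quad k=2\lceil d+C\kappa^2\log\kappa\rceil,\quad h=\frac{\delta}{C\kappa\sqrt d},\quad \eta=\frac1{\kappa\sqrt T}.$$
Let $\psi(z)=\log(1+\kappa z)$ for $z\ge0$ and $\psi(z)=\kappa z$ for $z<0$. This function is concave and $\kappa$-Lipschitz.

**Algorithm 1 (MEDS).** For rounds $j=0,\dots,K-1$:

1. Set $y_1=x_j$ and $w_1=0$.
2. For $t=1,\dots,T$:
   - (a) Set $y_{t+1}=y_t-\frac{\delta}{2T}w_t$. Draw $p_t$ uniformly from the segment $[y_t,y_{t+1}]$.
   - (b) Draw independent $u_1,\dots,u_k\sim\mathcal N(0,I)$. Split the points $p_t+hu_i$ into the worse half ($s_i=1$) and the better half ($s_i=-1$). Set $\hat r_t=\sqrt{\pi/2}\,k^{-1}\sum_is_iu_i$.
   - (c) Let $w_{t+1}$ be the projection of $w_t+\eta\,\psi'(\langle\hat r_t,w_t\rangle)\,\hat r_t$ onto the unit ball.
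3. Set $x_{j+1}=y_{T+1}$ if $f(y_{T+1})<f(x_j)$. Otherwise set $x_{j+1}=x_j$.

If a trial point lies outside $\mathbb B(x_j,\delta)$, the round is aborted before that evaluation and $x_{j+1}=x_j$. The output is uniform on $x_0,\dots,x_{K-1}$.

**Insights about MEDS.** Step (b) is the truncation selection used in evolution strategies (Ollivier et al. 2017). It estimates the gradient direction of the *median* of $f(y+hu)$, a smoothing also used for certified robustness (Chiang et al. 2020). Comparisons cannot reveal the length of that gradient. The reward $\psi$ guards against the worst case, in which uphill steps are steep and downhill steps are shallow.

### 2.2 Convergence of MEDS

**Proposition 1.** If $x_j$ is not $(\delta,\epsilon)$-stationary, then $\mathbb E[f(x_j)-f(x_{j+1})\mid x_j]\ge\delta\epsilon/20$.

**Proof idea.** Near a nonstationary point, the loss increases at rate at least $\epsilon$ along one fixed direction $v$. Gaussian isoperimetry confines the unknown length of the median's gradient to an interval. For every length in that interval, matching the reward of $v$ forces descent at rate $\epsilon/2$. Step (c) nearly matches that reward within $O(\kappa^2)$ steps.

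**Theorem 1 (Convergence).** Under Condition 1:

- (a) MEDS outputs a $(\delta,\epsilon)$-stationary point with probability at least $2/3$. It uses $O((d+\kappa^2\log\kappa)\kappa^2N)$ evaluations and comparisons.
- (b) If step (b) is replaced by the routine of Appendix A.4, the same guarantee holds with $O(d\kappa^2N\log(d\kappa))$ evaluations and comparisons.

### 2.3 Cost analysis of MEDS

We use the conditions of Wu et al. (2021). Let $g^*$ be the cost of a reference locally optimal configuration.

**Condition 2 (Continuity of cost).** If $\|x-x'\|\le\delta$, then $|g(x)-g(x')|\le D$.

**Condition 3 (Local monotonicity).** If $g^*+2D\ge g(x)>g(x')\ge g^*$, then $f(x)\ge f(x')$.

**Theorem 2 (Total cost).** Assume Conditions 1–3 and $g(x_0)\le g^*$. Then every trial of either version of MEDS costs at most $g^*+2D$. A stationary point is therefore found, with probability at least $2/3$, at total cost $\tilde O(d\kappa^2N)(g^*+2D)$.

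### 2.4 Optimality of MEDS

**Theorem 3 (Lower bound for exact values).** There are universal constants $c,C>0$ with the following property. Suppose
$$N\ge C,\qquad\kappa\ge C\sqrt{\log N},\qquad d\ge C(\kappa^6\log\kappa+N^2\log^2N).$$
Consider any randomized value algorithm that makes at most
$$\frac{c}{\log\kappa\,\log^{3/2}N}\cdot\frac{d\,\Delta L^2}{\delta\epsilon^3}$$
evaluations. For some $f$ satisfying Condition 1, its output is $(\delta,\epsilon)$-stationary with probability at most $0.3$.

Constant costs satisfy Conditions 2 and 3 with $D=0$. Hence Theorem 2 is also tight up to logarithms in this regime.

**Proof idea.** We place about $N$ locks along a descending path. Each lock hides $n\approx\kappa^2$ random vectors $u_i$. Opening it requires a query correlated with their sum, and we want this to take about $dn$ evaluations.

A lock must have a small range, since it is switched on and off while the loss falls by only about $\delta\epsilon$. The maximum of the numbers $\langle u_i,z\rangle$ hides the sum well, but its range is too large. Their median has a small range, but it is strongly correlated with their mean. We construct a *skewed median* that has the range of the median and leaks only one linear measurement and $O(\log n)$ bits per query. A hidden clock then forces the locks to be opened in order.

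### 2.5 Discussions

**(1) Invariance.** MEDS is unchanged by any strictly increasing transformation of the loss.

**(2) Parallelization.** In Algorithm 1 the $k$ trials of a step can run simultaneously, so $O(\kappa^2N)$ batches suffice.

**(3) Precision.** Algorithm 1 uses one polynomially small probing radius. The version in Theorem 1(b), intended for small $d$, uses radii as small as $\delta\exp(-\mathrm{poly}(d,\kappa))$ and is mainly of theoretical interest.

## 3 Conclusion and Future Work

In high dimension, finding a Goldstein stationary point without derivatives takes $\tilde\Theta(d\Delta L^2\delta^{-1}\epsilon^{-3})$ evaluations, and a cost-frugal direct search attains this rate. The logarithmic factors and the optimal rate in low dimension remain open. We have not tested MEDS empirically.

## Appendix A: More Details about Convergence Analysis

### A.1 Facts and definitions

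Let $\Phi$ be the standard normal distribution function, and let $u$ be a standard Gaussian vector.

**Fact 1 (Gaussian isoperimetry; see Ledoux 2001).** If $\phi$ is $\ell$-Lipschitz and $b\ge0$, then
$$\Phi^{-1}(\Pr[\phi(u)\le a+b])\ge\Phi^{-1}(\Pr[\phi(u)\le a])+b/\ell.$$

**Fact 2 (Zinkevich 2003).** Run projected gradient ascent on the unit ball from $w_1=0$, with step $\eta$ and concave rewards $\phi_t$. For every unit vector $v$,
$$\sum_t[\phi_t(v)-\phi_t(w_t)]\le\frac1{2\eta}+\frac\eta2\sum_t\|\nabla\phi_t(w_t)\|^2.$$

**Fact 3 (Davidson and Szarek 2001).** Let $k\ge d$. With probability at least $1-2e^{-s^2/2}$, all singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt k$.

For a unit vector $v$, call $\bar f:\mathbb R^d\to\mathbb R$ *$v$-increasing* if it is $L$-Lipschitz and $\bar f(y+sv)\ge\bar f(y)+\epsilon s$ for all $y$ and all $s\ge0$. In that case $\bar f(y+hu)$ has no atoms and has full support, so it has a unique median $\mu(y)$.

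Using the same $u$ at two points shows that $\mu$ is also $v$-increasing. Since $\Pr[\|u\|\le\sqrt{2d}]>1/2$, we have $|\mu-\bar f|\le Lh\sqrt{2d}$. Define
$$r(y)=\sqrt{\pi/2}\;\mathbb E\big[u\operatorname{sign}(\bar f(y+hu)-\mu(y))\big].$$

### A.2 Technical lemmas

**Lemma 1.** If $x$ is not $(\delta,\epsilon)$-stationary, then for some $v$ the loss $f$ agrees on $\mathbb B(x,\delta)$ with a $v$-increasing function $\bar f$.

*Proof.* Let $v$ be the direction of the shortest vector in $\partial_\delta f(x)$, and let $S$ be the support function of that set. Then $S(\xi)\le L\|\xi\|$ and $S(-v)\le-\epsilon$. Put
$$\bar f(y)=\min_{p\in\mathbb B(x,\delta)}[f(p)+S(y-p)].$$
The mean value theorem for Clarke subgradients gives $f(y)\le f(p)+S(y-p)$ on the ball, so $\bar f=f$ there. Subadditivity of $S$ gives $\bar f(y')\le\bar f(y)+S(y'-y)$ everywhere, which proves both required properties. ∎

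**Lemma 2.** If $a\ge1/\kappa$, then $\min\{Lz,\epsilon z/a\}\ge\epsilon[\frac12+\psi(z)-\psi(a)]$ for every real $z$.

*Proof.* For $z\ge0$, the minimum is $\epsilon z/a$. By concavity,
$$\psi(z)-\psi(a)\le\frac{\kappa(z-a)}{1+\kappa a}\le \frac za-\frac12.$$
For $z<0$, the minimum is $Lz=\epsilon\psi(z)$, and $\psi(a)\ge\log2>\frac12$. ∎

**Lemma 3.** For a $v$-increasing $\bar f$ and all $y,w$,
$$\liminf_{s\downarrow0}\frac{\mu(y+sw)-\mu(y)}s\ge\epsilon\Big[\tfrac12+\psi(\langle r(y),w\rangle)-\psi(\langle r(y),v\rangle)\Big].$$

*Proof.* Fix $y$, write $r=r(y)$, and let
$$Z(y')=-\Phi^{-1}(\Pr[\bar f(y'+hu)\le\mu(y)]).$$
The probability is a Gaussian convolution in $y'$, so $Z$ is smooth. We have $Z(y)=0$, and differentiating the Gaussian density gives $\nabla Z(y)=r/h$.

Apply Fact 1 to $\bar f(y'+hu)$ between the levels $\mu(y)$ and $\mu(y')$. It shows that $\mu(y')-\mu(y)$ lies between $0$ and $LhZ(y')$. Thus, for every $\xi$,
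$$\mu(y+s\xi)-\mu(y)\ \text{ lies between }\ 0\ \text{ and }\ Ls\langle r,\xi\rangle+o(s).\tag{1}$$

Put $a=\langle r,v\rangle$ and $z=\langle r,w\rangle$. Taking $\xi=v$ in (1) gives $a\ge1/\kappa$. If $z\le0$, then (1) bounds the lower limit from below by $Lz$. If $z>0$, write $w=\xi+(z/a)v$, where $\langle r,\xi\rangle=0$. Then
$$\mu(y+sw)\ge\mu(y+s\xi)+\epsilon sz/a=\mu(y)+\epsilon sz/a+o(s).$$
Lemma 2 completes the proof. ∎

**Lemma 4.** Run step (b) on $\bar f$ at a point $p$. Then $\mathbb E\|\hat r\|^2=O(1)$. For every fixed $\xi$ with $\|\xi\|\le1$,
$$\mathbb E|\langle\hat r-r(p),\xi\rangle|\le1/(16\kappa).$$

*Proof.* The norm of $\hat r$ is at most $\sqrt{\pi/(2k)}$ times the operator norm of $(u_1,\dots,u_k)$. The first claim follows from Fact 3.

Let $r^*$ be the estimator whose signs are taken relative to the true median $\mu(p)$. It is unbiased, and $\langle r^*,\xi\rangle$ has variance $O(1/k)$. The two sign vectors differ in $|X-k/2|$ places, where $X\sim\mathrm{Bin}(k,1/2)$. By Cauchy–Schwarz,
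$$\mathbb E|\langle\hat r-r^*,\xi\rangle|\le\frac{\sqrt{2\pi}}k\,\mathbb E\Big[|X-k/2|\max_i|\langle u_i,\xi\rangle|\Big]=O\big(\sqrt{(\log k)/k}\big).$$
The choice of $k$ gives the second claim. ∎

### A.3 Full proofs of Proposition 1 and Theorem 1(a)

*Proof of Proposition 1.* Take $\bar f$ and $v$ from Lemma 1. First run the round on $\bar f$ with no abort rule. Since $\mu$ is Lipschitz, we can integrate Lemma 3 along each segment:
$$\mathbb E[\mu(y_1)-\mu(y_{T+1})]\ge\frac{\delta\epsilon}{2T}\sum_t\mathbb E\Big[\tfrac12+\psi(\langle r(p_t),w_t\rangle)-\psi(\langle r(p_t),v\rangle)\Big].\tag{2}$$
By Lemma 4, replacing $r(p_t)$ by $\hat r_t$ changes each expectation by at most $1/8$. By Fact 2, the expected regret for the rewards $\psi(\langle\hat r_t,\cdot\rangle)$ is $O(\kappa\sqrt T)\le T/8$. The right side of (2) is therefore at least $\delta\epsilon/8$. The choice of $h$ then gives
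$$\mathbb E[\bar f(y_1)-\bar f(y_{T+1})]\ge\delta\epsilon/10.$$

The actual round agrees with this run unless it aborts. An abort requires some $\|u_i\|>C\kappa\sqrt d/2$, which has probability at most
$$kT\exp(-(C\kappa/2-1)^2d/2)\le1/(10\kappa).$$
The decrease of $\bar f$ is always at most $L\delta/2$. Aborts therefore remove at most $\delta\epsilon/20$ from its expectation, and rejecting an uphill move only helps. ∎

*Proof of Theorem 1(a).* The incumbent loss never increases, and it falls by at most $\Delta$ in total. By Proposition 1, the expected number of nonstationary incumbents is at most $20N\le K/3$. Each of the $KT$ steps uses $k$ evaluations, and linear-time selection splits them with $O(k)$ comparisons. ∎

### A.4 The low-dimensional routine and proof of Theorem 1(b)

This routine combines two known ideas. A Lipschitz function is nearly affine at most scales (Dorronsoro 1985), and the direction of an affine function can be found by bisection (Zhang and Li 2024).

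Set $\gamma=1/(Cd^{3/2}\kappa)$, $\beta=\gamma^4$, $J=\lceil\beta^{-2}\rceil$ and $h_l=h\beta^l$. Given $p$, draw $l$ uniformly from $\{0,\dots,J-1\}$, and draw $p'\sim\mathcal N(p,(h^2-h_l^2)I)$. To *test* a vector $\xi$, compare the losses at $p'+h_l(u+\xi)$ and $p'+h_lu$, using a fresh $u$. Then proceed as follows.

1. Test each coordinate vector $e_i$, and reverse that axis if the result is negative.
2. Find an apparently largest coordinate $i^*$ by a sequential tournament with tests $e_i-e_{i'}$.
3. For each $i$, bisect over $c\in[0,1]$ to precision $\gamma$ with tests $ce_{i^*}-e_i$. Call the result $c_i$.
4. Return the normalized vector $\hat r$ with coordinates proportional to the $c_i$ in these axes.

This takes $O(d\log(1/\gamma))$ comparisons.

For the analysis, put $M=\mathbb E_u\nabla\bar f(p'+h_lu)$ and $r=M/\|M\|$. Then $\langle M,v\rangle\ge\epsilon$ and $\|M\|\le L$. Define the remainder
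$$E(u)=\frac{\bar f(p'+h_lu)-\mathbb E_u\bar f(p'+h_lu)}{h_l}-\langle M,u\rangle.$$

Let $W$ be a Brownian motion, let $M_s=\mathbb E[\nabla\bar f(p+W_{h^2})\mid W_s]$, and let $s_l=h^2-h_l^2$. The martingale $M_s$ is bounded by $L$. Realize $p'$ as $p+W_{s_l}$ and $h_lu$ as $W_{h^2}-W_{s_l}$. Itô's formula gives
$$h_lE=\int_{s_l}^{h^2}\langle M_s-M_{s_l},dW_s\rangle.$$
Splitting the integral at $s_{l+1}$ yields
$$\mathbb E[E^2\mid l]\le\mathbb E\|M_{s_{l+1}}-M_{s_l}\|^2+\beta^2L^2.$$
The first terms sum over $l$ to at most $L^2$, so $\mathbb EE^2\le2\beta^2L^2$.

Each tested vector has norm at most $\sqrt2$. A Gaussian change of measure therefore gives $\mathbb E_u|E(u+\xi)|\le e(\mathbb E_uE^2)^{1/2}$. By Markov's inequality, the probability that a given test has $|\langle r,\xi\rangle|>\gamma$ and reports the wrong sign is $O(\beta\kappa/\gamma)$. With probability at least $1-1/(64\kappa)$, no test fails in this way.

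On that event, in the new axes, $-\gamma\le r_i\le r_{i^*}+d\gamma$ for all $i$. Bisection gives $|c_ir_{i^*}-r_i|\le(d+2)\gamma$, so $\|\hat r-r\|\le2\sqrt d(d+2)\gamma$. Hence $\mathbb E\|\hat r-r\|\le1/(16\kappa)$, which replaces Lemma 4.

Now take $\mu(y)=\mathbb E\bar f(y+hu)$, so that $\nabla\mu(p)=\mathbb EM$. Since $\epsilon/\langle r,v\rangle\le\|M\|\le L$, Lemma 2 gives (2) with this $\mu$ and the random vector $r$. The same Gaussian tail bound controls aborts, and the rest of Appendix A.3 applies. ∎

## Appendix B: More Details about Cost Analysis

*Proof of Theorem 2.* We follow the induction of Wu et al. (2021) to show $g(x_j)\le g^*+D$. If $g(x_j)\le g^*$, Condition 2 gives the bound for $x_{j+1}$. Otherwise, a move that raises the cost would satisfy
$$g^*+2D\ge g(x_{j+1})>g(x_j)\ge g^*.$$
By Condition 3 it would not lower the loss, so it is never accepted. Every trial lies within $\delta$ of an incumbent and thus costs at most $g^*+2D$. ∎

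## Appendix C: More Details about the Lower Bound

### C.1 Facts and definitions

**Fact 4.** Let $w$ be a standard Gaussian vector conditioned on a convex set of probability $\gamma>0$. For all $\xi$,
$$\mathbb Ee^{\langle\xi,w-\mathbb Ew\rangle}\le e^{\|\xi\|^2/2},\qquad\|\mathbb Ew\|^2\le2\log(1/\gamma).$$
The first bound is concentration for strongly log-concave laws (see Ledoux 2001). The second follows from $e^{\langle\xi,\mathbb Ew\rangle}\le e^{\|\xi\|^2/2}/\gamma$ at $\xi=\mathbb Ew$.

A Lipschitz function *descends at rate $\gamma$* on an open ball if its derivative along one fixed unit vector is at most $-\gamma$ almost everywhere on the ball. The same bound then holds along every segment of the ball in that direction, and for every Clarke subgradient. Hence the center is not stationary for any smaller radius and any tolerance below $\gamma$.

Throughout, $n>2000$ is odd, $B\ge3$, and $m=\lfloor d/2\rfloor$.

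**Definition 1 (Skewed median).** For $a\in\mathbb R^n$, $\theta\ge0$ and $s\in\mathbb R$, run the walk
$$s_1=s,\qquad\sigma_i=\begin{cases}+1&s_i\ge a_i,\\-1&s_i<a_i,\end{cases}\qquad s_{i+1}=s_i+\theta\sigma_i.$$
The pattern $\sigma(s,a)$ is a coordinatewise nondecreasing, right-continuous step function of $s$. Define
$$\operatorname{med}_\theta(a)=\min\Big\{s:\sum_i\sigma_i(s,a)>0\Big\}.$$
For $\theta=0$ this is the ordinary median.

**Definition 2 (Masked slope).** Let $U\in\mathbb R^{n\times m}$ and $\theta_0=n^{-3/2}/10$. Put
$$\varphi(z)=\sqrt n\operatorname{med}_{\theta_0\|z\|}(Uz),\qquad v=U^\top\mathbf 1/\sqrt n.$$
Call $U$ *good* if $\|UU^\top-I\|\le0.1/\sqrt n$.

### C.2 Technical lemmas

**Lemma 5.**

- (a) $\operatorname{med}_{\theta'}(a')-\operatorname{med}_\theta(a)\le\max_i(a_i'-a_i)+n|\theta'-\theta|$.
- (b) As $s$ ranges over $\mathbb R$ and $a$ ranges over a cube of side $\theta$, at most $n+1$ patterns $\sigma(s,a)$ occur.

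*Proof.* (a) Let $\rho=\max_i(a_i'-a_i)$, and start the second walk at $s'=s+\rho+n|\theta'-\theta|$. If $\sigma_j'\ge\sigma_j$ for all $j<i$, then
$$s_i'\ge s'+\theta'\sum_{j<i}\sigma_j\ge s_i+\rho,$$
so $\sigma_i'\ge\sigma_i$. Apply this induction with $s=\operatorname{med}_\theta(a)$.

(b) Suppose two patterns first differ at $j$, with $\sigma_j'=1$ and $\sigma_j=-1$. Then $s_j'\ge a_j'\ge a_j-\theta>s_j-\theta$, and so $s_{j+1}'>s_{j+1}+\theta$. While the gap exceeds $\theta$, $\sigma_i=1$ implies $\sigma_i'=1$, so the gap never shrinks. Hence $\sigma'\ge\sigma$. The patterns form a chain in $\{-1,1\}^n$, and a chain has at most $n+1$ elements. ∎

**Lemma 6.** The function $\varphi$ is positively homogeneous. If $U$ is good, then $0.9\le\|v\|\le1.05$, the function $\varphi$ is $2\sqrt n$-Lipschitz, and
$$|\varphi(z)|\le2\|z\|,\qquad\varphi(z+sv)\ge\varphi(z)+\tfrac34s\quad(s\ge0).$$

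*Proof.* Scaling $a$, $\theta$ and $s$ together preserves the walk's pattern, which gives homogeneity. Goodness gives the bounds on $\|v\|$, together with $\|U\|\le1.05$ and $(Uv)_i\ge0.9/\sqrt n$. The remaining claims follow from Lemma 5(a), the identity $n^{3/2}\theta_0=0.1$, and the bound $|\operatorname{med}_0(a)|\le\sqrt{2/n}\|a\|$. ∎

**Lemma 7 (One lock is hard).** Let $U$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge C_0n^3\log n$. Let $T_0=\lfloor c_0mn/\log n\rfloor$. For suitable universal constants $c_0,C_0$, any deterministic algorithm that queries $\varphi$ at $z_1,\dots,z_{T_0}$ satisfies
$$\Pr\big[\exists t:\ \langle v,z_t\rangle>0.01\|z_t\|\big]\le0.1.$$

*Proof.* By homogeneity, assume $\|z_t\|=1$. Write the rows of $U$ as $w_i/\sqrt m$.

*Step 1: a stronger oracle.* For $a=Uz_t$, reveal $s=\operatorname{med}_{\theta_0}(a)$ and the *label* $(\sigma^-,\sigma^+)$. Here $\sigma^+=\sigma(s,a)$, and $\sigma^-$ is the left limit of the pattern at $s$. Their coordinate sums have opposite signs. A vector $a$ gives this answer exactly when, for every $i$,
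$$\sigma_i^+=1\iff s+\theta_0\sum_{l<i}\sigma_l^+\ge a_i,\qquad\sigma_i^-=1\iff s+\theta_0\sum_{l<i}\sigma_l^->a_i.\tag{3}$$
These conditions describe a product of intervals. At the first index $j$ where the patterns differ, they force $a_j=s+\theta_0\sum_{l<j}\sigma_l^+$. An answer is thus equivalent to a label and one measurement $\langle w_j,z_t\rangle$, where the label determines $j$.

*Step 2: the posterior.* Let $E_i$ be the span of the queries at which $w_i$ was measured. When step $t$ enlarges $E_j$, let $\zeta_t$ be the component of $w_j$ along the new Gram–Schmidt direction. The labels and the $\zeta_t$ encode the transcript $\mathcal H$.

Fix a sequence of labels. Run the algorithm with these labels imposed, giving it the true measurement that each label specifies. This is an adaptive linear experiment on Gaussian vectors. Each $\zeta_t$ is standard normal given the past. At the end, the components of the $w_i$ in $E_i^\perp$ are conditionally independent standard Gaussians.

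By (3), the actual run has the imposed labels exactly when each such component lies in a convex set $K_i\subseteq E_i^\perp$. Let $\gamma_i$ be the Gaussian measure of $K_i$. We draw two conclusions.

- With respect to counting measure on the labels and standard normal measure on the $\zeta_t$, the transcript has density $\prod_i\gamma_i$.
- Given $\mathcal H$, the $w_i$ are independent. Each is a standard Gaussian on an affine subspace, conditioned on a convex set.

Both statements also hold for every prefix of the transcript.

*Step 3: labels are predictable.* Condition on the past. By Fact 4, all $a_i$ lie within $\theta_0/2$ of their posterior means, except with probability $2ne^{-m\theta_0^2/8}\le1/n$. By Lemma 5(b), the next label then belongs to a list of at most $(n+1)^2$ labels determined by the past.

Let $\pi_t$ spread half its mass uniformly on that list and half uniformly on all labels, of which there are at most $4^n$. The actual label $\ell_t$ satisfies $\mathbb E\log(1/\pi_t(\ell_t))=O(\log n)$.

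Consider the law that draws each label from $\pi_t$ and each $\zeta_t$ from $\mathcal N(0,2)$. The relative entropy of $\mathcal H$ with respect to this law is nonnegative. Using the density from Step 2, this reads
$$\mathbb E\Big[\tfrac14\sum_t\zeta_t^2+\sum_i\log\frac1{\gamma_i}\Big]\le\frac{T_0}2\log2+\sum_t\mathbb E\log\frac1{\pi_t(\ell_t)}=O(T_0\log n).\tag{4}$$

*Step 4: the sum stays hidden.* Let $\bar w_i=\mathbb E[w_i\mid\mathcal H]$. By Fact 4,
$$\sum_i\|\bar w_i\|^2\le\sum_t\zeta_t^2+2\sum_i\log(1/\gamma_i).$$
For $i\ne j$, conditional independence gives $\mathbb E\langle\bar w_i,\bar w_j\rangle=\mathbb E\langle w_i,w_j\rangle=0$. By (4), the posterior mean $\bar v=\mathbb E[v\mid\mathcal H]$ therefore satisfies
$$\mathbb E\|\bar v\|^2=\frac1{mn}\sum_i\mathbb E\|\bar w_i\|^2=O(c_0).$$
For small $c_0$, we get $\|\bar v\|\le0.005$ with probability at least $0.95$.

Each $z_t$ is determined by $\mathcal H$. By Fact 4 and conditional independence, the probability that some $\langle v-\bar v,z_t\rangle$ exceeds $0.005$ is at most $T_0e^{-\Omega(m)}\le0.05$. ∎

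We next build the clock. Let $V\in\mathbb R^{m\times B}$ have orthonormal columns $V_b$, and let $R=C_1B\log B$ for a large constant $C_1$. For $x\in\mathbb R^m$, write $y=V^\top x$ and define
$$\rho_b=\big\|((y_j-1)_+)_{j\ge b}\big\|,\qquad\nu=\big\|((-y_j-1)_+)_{j\le B}\big\|,$$
$$\tau_b=20b+\rho_b+\min\{y_b,\,3-2\nu\}\quad(1\le b\le B),$$
$$\tau_0=4R-4\|x\|,\qquad\tau(x)=\min_{0\le b\le B}\tau_b.$$
The clock $\tau$ is 4-Lipschitz, and $\tau(0)=20$. For $b\ge1$ we have $\tau_b\ge20-3\|x\|$. Hence $\tau=\tau_0<0$ whenever $\|x\|\ge4R$.

**Lemma 8 (The clock can advance).** If $\tau(x)\le20B+1$, then $-\tau$ descends at rate $\Omega(1/\sqrt{\log B})$ on the open ball of radius $0.01$ about $x$.

*Proof.* Primes denote values at a point $x'$ of the ball. For almost every $x'$, the gradient of $\tau$ is the gradient of an active branch. It suffices to show that every convex combination of these gradients has norm $\Omega(1/\sqrt{\log B})$. The shortest vector in their closed convex hull then gives the direction.

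First consider an active $\tau_b$ with $b\ge1$. In the coordinates $y$, its gradient is $\nabla\rho_b'+e_b$ on the first branch and $\nabla\rho_b'-2\nabla\nu'$ on the second. Each of the vectors $\nabla\rho_b'$, $e_b$ and $-\nabla\nu'$ is coordinatewise nonnegative. We exhibit $J=O(\log B)$ nonnegative unit vectors such that each of these gradients has inner product at least $0.4$ with one of them.

If the second branch is active and $\nu\ge1/2$, use $-\nabla\nu$.

In all other cases, $\min\{y_b',3-2\nu'\}\in[-5,3]$. For the first branch this follows from $-1-\nu'\le y_b'\le3-2\nu'$, which forces $\nu'\le4$. Consequently $|20b+\rho_b-\tau(x)|\le5.1$. There are two subcases.

- Suppose $\rho_b<1/2$. The first branch must be active, since the second would give $y_b\ge1.97$. Also $|20b-\tau(x)|\le6$, which determines $b$. Use $e_b$.
- Suppose $\rho_b\ge1/2$. Then $\rho_b\le27B$, so $\rho_b$ lies in one of $O(\log B)$ dyadic intervals. Let $b^*$ be the largest index whose $\rho_{b^*}$ lies in that interval, and use $\nabla\rho_{b^*}$. This works because $\langle\nabla\rho_b,\nabla\rho_{b^*}\rangle=\rho_{b^*}/\rho_b\ge1/2$ and $\|\nabla\rho_b'-\nabla\rho_b\|\le0.04$.

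Let $\xi$ be a convex combination of these gradients, and group its terms by test vector. Each group average has norm at least $0.4$, and different averages have nonnegative inner products. Thus $\|\xi\|^2\ge0.16/J$.

It remains to include $\tau_0$. If it is active somewhere in the ball, then $\|x\|\ge R/2$, and its gradient is $-4\hat x+O(1/R)$, where $\hat x=x/\|x\|$. For the other branches we use
$$\langle\nabla\rho_b',y'\rangle\le\rho_b'+\sqrt B,\qquad\langle-\nabla\nu',y'\rangle\le-\nu'.$$
These give $\langle\nabla\tau_b(x'),x'\rangle\le\tau(x')+\sqrt B$, so $\langle\xi,\hat x\rangle\le O(B/R)$. For $\alpha\in[0,1]$ and large $C_1$,
$$\|\alpha\xi-4(1-\alpha)\hat x\|^2\ge0.16\alpha^2/J+16(1-\alpha)^2-O(B/R)=\Omega(1/J).$$
The remaining $O(1/R)$ error does not affect this bound. ∎

We now combine the clock with $B$ locks. Given matrices $U_1,\dots,U_B$, define $\varphi_b$ and $v_b$ by Definition 2. Put
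$$\lambda(z)=\sqrt{1+\|z\|^2},\qquad q_b(z)=(\langle v_b,z\rangle-0.01\lambda(z))_+.$$
Let $\chi_I$ rise linearly from $0$ to $1$ across the interval $I$ and be constant on either side. Set
$$A_b(t,z)=-\chi_{[-5,-4]}(t)(2\lambda+\varphi_b)-\chi_{[-3,3]}(t)\,q_b-\chi_{[4,5]}(t)(4\lambda-\varphi_b-q_b)+6\chi_{[7,8]}(t)\lambda.$$
For good $U_b$, this function of $t$ starts at $0$, decreases to $-6\lambda$ on $[-5,5]$, and returns to $0$ on $[7,8]$.

Let $\Psi(0)=0$. Let $\Psi'=0$ on the windows $[20b-2,20b+2]$, $1\le b\le B$, and beyond $20B$, and let $\Psi'=1$ elsewhere. With $\omega(z)=1-\chi_{[2\sqrt n,4\sqrt n]}(\|z\|)$, define
$$H(t,z)=-13\Psi(t)+20\lambda(z)+\omega(z)\sum_{b=1}^BA_b(t-20b,z),\qquad F(x,z)=H(\tau(x),z).$$

**Lemma 9.** Suppose all $U_b$ are good. Then $F$ is $O(\sqrt n)$-Lipschitz, and $F(0,0)-\inf F\le300B$. If $\tau(x)\le20B+1$, then for every $z$, the function $F$ descends at rate $\Omega(1/\sqrt{\log B})$ on the open ball of radius $10^{-3}$ about $(x,z)$.

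*Proof.* At most one term of the sum is nonzero at any $t$, and $\lambda\le5\sqrt n$ on the support of $\omega$. By Lemma 6, $H$ is $O(\sqrt n)$-Lipschitz in $t$. Its Lipschitz constant in $z$ is at most $2\sqrt n+43\le3\sqrt n$. Also $F(0,0)\le20$ and $F\ge-260B$.

Let $t=\tau(x)$, and consider $|t'-t|<0.004$ and $\|z'-z\|<0.001$. We show that one of two things holds throughout this neighborhood: either $\partial_tH\le-10^{-3}$, or $H$ descends at rate $1/3$ along a fixed direction in $z$. In the first situation, Lemma 8 finishes the proof.

*Case 1: $\|z\|\ge\sqrt n$.* By homogeneity of $\varphi_b$, the radial derivative of $A_b$ has absolute value at most $10$. Differentiating $\omega$ adds a nonnegative term, since $A_b\le0$. The radial derivative of $H$ at $z'$ is therefore at least $4$. Replacing the radial direction by $z/\|z\|$ changes this by at most $3\sqrt n\cdot0.002/\sqrt n$. So $H$ descends along $-z$.

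In the remaining cases $\|z\|<\sqrt n$, and $\omega=1$ on the neighborhood.

*Case 2: $|t-20b|\le2.5$ for some $b$.* Here
$$H=-13\Psi+18\lambda-\varphi_b-\chi_{[-3,3]}q_b.$$
Suppose $\langle v_b,z\rangle\le0.02\lambda(z)$. The function $q_b$ is nondecreasing along $v_b$, so the derivative of $H$ along $v_b$ is at most $18(0.0211)-3/4<-0.37$. Otherwise $q_b(z')\ge0.008$, and $\partial_tH\le-0.008/6$.

*Case 3: $t-20b\in[6.5,8.5]$ for some $b$.* Here $\Psi'=1$ and
$$H=-13\Psi+(14+6\chi_{[7,8]})\lambda.$$
If $\|z\|\ge1$, then $H$ descends along $-z$. Otherwise $\partial_tH\le-13+9$.

*Case 4: all other $t$.* Here $\Psi'=1$ and every term of the sum is nonincreasing in $t$, so $\partial_tH\le-13$. ∎

### C.3 Full proof of Theorem 3

**Parameters.** Let $\delta_0=10^{-3}/2$ and $\epsilon_0=c_1/\sqrt{\log N}$. Take $B=\lfloor c_2N/\sqrt{\log N}\rfloor$, and let $n$ be the largest odd integer at most $c_2\kappa^2/\log N$. Choose $c_1$ so that $\epsilon_0$ is below the descent rate in Lemma 9. For small enough $c_2$ and good matrices, the function
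$$f(\xi)=\frac{\epsilon\delta}{\epsilon_0\delta_0}\,F\Big(\frac{\delta_0}\delta\,\xi\Big)$$
satisfies Condition 1 with $x_0=0$. If $d$ is odd, $f$ ignores one coordinate. The $(\delta,\epsilon)$-stationary points of $f$ correspond to the $(\delta_0,\epsilon_0)$-stationary points of $F$.

Draw $V$ uniformly, and draw the $U_b$ independently as in Lemma 7. For large $C$, the hypotheses of the theorem ensure that Lemma 7 applies. By Fact 3, they also ensure that all $U_b$ are good with probability at least $0.95$.

Fix the algorithm's random seed and count its output as one more query. Suppose it makes $Q\le BT_0/2$ queries.

**An ideal oracle.** The oracle keeps a stage number $b$, initially $1$. On a query $(x,z)$, it increments $b$ for as long as $\langle v_b,z\rangle>0.01\|z\|$. If $b$ passes $B$, the game ends and the algorithm *wins*. Otherwise the oracle evaluates $F$ with $y_j$ replaced by $0$ for every $j\ge b$.

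The modified clock is at most $20b$, and $q_b(z)=0$. The answer therefore depends only on the query, on $(U_j,V_j)_{j<b}$, and on $\varphi_b(z)$.

**Winning is unlikely.** Condition on $V$ and $U_1,\dots,U_{b-1}$. These determine whether stage $b$ starts and what its first query is. Until the stage ends, its queries are those of a deterministic algorithm with access only to $\varphi_b$. By Lemma 7, the stage ends with fewer than $T_0$ answered queries with probability at most $0.1$.

A win requires at least $B/2$ such short stages. By Markov's inequality, it has probability at most $0.2$.

**The ideal answers are correct.** Call a query answered in stage $b$ *safe* if $\|x\|\ge4R$, or if $|y_j|\le1$ for all $j\ge b$.

In the first case, the true and modified clocks both equal $\tau_0<0$. In the second case, the replacement changes neither $\nu$ nor any $\tau_j$ with $j<b$, and the terms with $j>b$ are inactive. The two values of $\tau_b$ either agree or both lie in $[20b-1,20b+1]$, so the same is true of the two clocks. Since $q_b(z)=0$, the function $H(\cdot,z)$ is constant on that interval.

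Thus a safe query receives the true value of $F$, and it satisfies $\tau(x)\le20B+1$.

**All queries are probably safe.** Whether a given query is answered in stage $b$, and what that query then is, depend only on the matrices $U_j$ and on $V_1,\dots,V_{b-1}$. Given these, each remaining $V_j$ is uniform on the unit sphere of a subspace of dimension at least $m-B$. By concentration on the sphere, some query is unsafe with probability at most
$$2BQ\exp\Big(-\frac{m-B}{32R^2}\Big)\le0.05.$$
The last inequality uses $Q\le m^3$, $R^2=O(N^2\log N)$ and the assumed lower bound on $d$.

**Conclusion.** With probability at least $0.7$, the matrices are good, all queries are safe, and the algorithm does not win. The real and ideal runs then coincide, and by Lemma 9 the output is not stationary. Averaging over the seed, some fixed good instance makes the algorithm fail with probability at least $0.7$. Finally,
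$$BT_0=\Omega\Big(\frac{d\kappa^2N}{\log\kappa\,\log^{3/2}N}\Big).\qquad∎$$

## References

- Audet, C.; Dennis, J. E. 2006. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*
- Bergou, E.; Gorbunov, E.; Richtárik, P. 2020. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*
- Carmon, Y.; Duchi, J.; Hinder, O.; Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.*
- Chiang, P.; et al. 2020. Detection as regression: certified object detection by median smoothing. *NeurIPS.*
- Cutkosky, A.; Mehta, H.; Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML.*
- Davidson, K.; Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Dorronsoro, J. 1985. A characterization of potential spaces. *Proc. AMS.*
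- El Bakkali, T.; Chayti, E. M.; Saadi, O. 2026. Nonsmooth optimization with zeroth order comparison feedback. Preprint.
- Garmanjani, R.; Vicente, L. N. 2013. Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization. *IMA J. Numer. Anal.*
- Goldstein, A. 1977. Optimization of Lipschitz continuous functions. *Math. Program.*
- Gratton, S.; Royer, C.; Vicente, L. N.; Zhang, Z. 2015. Direct search based on probabilistic descent. *SIAM J. Optim.*
- Kerger, P. 2026. Closing the oracle-complexity gap in derivative-free convex optimization. Preprint.
- Kornowski, G. 2026. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Kornowski, G.; Shamir, O. 2024. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR.*
- Ledoux, M. 2001. *The Concentration of Measure Phenomenon.* AMS.
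- Ollivier, Y.; Arnold, L.; Auger, A.; Hansen, N. 2017. Information-geometric optimization algorithms. *JMLR.*
- Richtárik, P.; Mahran, A. 2026. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
- Vicente, L. N. 2013. Worst case complexity of direct search. *EURO J. Comput. Optim.*
- Wu, Q.; Wang, C.; Huang, S. 2021. Frugal optimization for cost-related hyperparameters. *AAAI.* arXiv:2005.01571.
- Xia, Y.; Yuan, X.-T. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Zhang, C.; Li, T. 2024. Comparisons are all you need for optimizing smooth functions. Preprint.
- Zhang, H.; Zhang, C.; Qi, Z.; Lin, Z. 2026a. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
- Zhang, H.; et al. 2026b. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
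- Zhang, J.; Lin, H.; Jegelka, S.; Sra, S.; Jadbabaie, A. 2020. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML.*
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML.*
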